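\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\len}{\operatorname{len}}

\begin{document}

\title{The cost of passing to a convex subset of a star body with controlled chords}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fresen estimated the Gaussian measure of non-convex Lorentz balls by means of convex subsets. We determine how much this method can lose on symmetric star bodies in $\R^n$ that meet every line in a set at most $D$ times as long as the parallel central chord. All Lorentz balls have this property with $D=2$. For $D\geq2$, the dilation needed in the worst case has order $Dn^{1/4}$. The order is $Dn^{1/6}$ for bodies invariant under coordinate permutations, and $Dn^{1/8}$ for bodies that are also invariant under sign changes. For each body and each sufficiently small tail probability, we also give a formula for the best bound that convex subsets can provide, accurate to within a factor of order $D$.
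\end{abstract}

\section{Introduction}

\noindent\underline{The question}

\bigskip

Fresen \cite{Fr} bounds the Gaussian tail of a non-convex Lorentz functional by inscribing a convex set in a sub-level set. The guiding observation is that many star shaped sets $E\subset\R^n$ contain a convex set $K$ with
\begin{equation}
\gamma_n(\R^n\setminus K)\leq C\gamma_n(\R^n\setminus\Lambda^{-1}E),\label{approx}
\end{equation}
where $\gamma_n$ is the standard Gaussian measure and $C,\Lambda$ are universal constants. We ask how far beyond Lorentz balls this goes, and how large $\Lambda$ must be once it can no longer be constant.

Some hypothesis is needed, because cutting thin cones out of $E$ hardly changes its measure and can destroy its large convex subsets. A bound on the quasi-norm constant is too restrictive. That constant is unbounded on the family of Lorentz balls, which is one of the difficulties addressed in \cite{Fr}. We use a weaker condition.

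A \emph{gauge} is a continuous function $N:\R^n\to[0,\infty)$, not identically zero, with $N(sx)=|s|N(x)$ for $s\in\R$. Its \emph{chord constant} $D(N)$ is the least $D\in[1,\infty]$ such that
\begin{equation}
\len\{s\in\R:N(x+sy)\leq\lambda\}\leq\frac{2D\lambda}{N(y)}\label{chord}
\end{equation}
whenever $x,y\in\R^n$, $N(y)>0$ and $\lambda>0$. Here $\len$ is Lebesgue measure on $\R$. Thus a line meets $\{N\leq\lambda\}$ in a set at most $D$ times as long as the parallel chord through the origin.

\bigskip

\noindent\underline{Examples}

\bigskip

Norms have $D=1$. If $N(x+y)\leq\kappa(N(x)+N(y))$ for all $x,y$, then $D\leq\kappa$, since the set in (\ref{chord}) has diameter at most $2\kappa\lambda/N(y)$. By Lemma \ref{examples}, we have $D\leq2$ for every Lorentz functional
\[
|x|_{\omega,q}=\Big(\sum_i\omega_ix_{[i]}^q\Big)^{1/q},\qquad 0<q<\infty,\quad 1=\omega_1\geq\omega_2\geq\dots\geq0,
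\]
where $(x_{[i]})$ lists the $|x_i|$ in non-increasing order. We also have $D\leq2$ for every \emph{polynomial gauge of degree $d$}. By this we mean $N=|P|_\sharp^{1/d}$, where $P:\R^n\to\R^l$ is a non-zero homogeneous polynomial map of degree $d$ and $|\cdot|_\sharp$ is any norm on $\R^l$.

\bigskip

\noindent\underline{What is proved}

\bigskip

Let $G$ have law $\gamma_n$. For $t\geq4$ put
\begin{align*}
Q_N(t)&=\min\big\{\lambda:\PP\{N(G)>\lambda\}\leq e^{-t^2}\big\},\\
R_N(t)&=\inf\big\{\sup\nolimits_KN:\ K\text{ convex},\ \gamma_n(\R^n\setminus K)\leq e^{-t^2}\big\}.
\end{align*}
So $Q_N(t)$ is the true quantile, and $R_N(t)\geq Q_N(t)$ is the best bound for it that a convex subset can give. If $R_N(t)<\Lambda Q_N(t)$ for all $t\geq4$, then (\ref{approx}) holds with $C=e^{16}$ for every $E=\{N\leq\lambda\}$, $\lambda>0$.

Theorem \ref{loss} states that, when $D(N)<\infty$,
\begin{equation}
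\frac{R_N(t)}{Q_N(t)}\leq CD(N)\Big(1+\frac{\sqrt n}{t}\Big)^{1/k}.\label{mainbound}
\end{equation}
Here $k=2$ in general, $k=3$ if $N$ is invariant under coordinate permutations, and $k=4$ if it is also invariant under sign changes. Theorem \ref{sharp} gives matching examples for every $n\geq3$ and every bound $D\geq2$ on the chord constant. They cover all $t\geq4$ when $k=2$, and $4\leq t\leq4n^{1/(2k-2)}$ when $k=3,4$. The worst losses over all $t$ therefore have the exact orders
\[
Dn^{1/4},\qquad Dn^{1/6},\qquad Dn^{1/8}.
\]
For polynomial gauges of degree $d$, the sharp exponent in (\ref{mainbound}) is $\lfloor d/2\rfloor/d$, with a constant depending on $d$. We do not determine the worst loss at larger $t$ when $k=3,4$.

For instance, take a small constant $c>0$, a large $n$, and
\[
E=\Big\{x:\Big|\sum_ix_i^4-\frac3n\Big(\sum_ix_i^2\Big)^2\Big|\leq cn\Big\}.
\]
This set has the permutation and sign symmetries of a Lorentz ball and obeys the same chord bound. The proof of Theorem \ref{sharp} shows that $\gamma_n(\R^n\setminus K)>e^{-16}$ for every convex $K\subseteq E$, whereas Chebyshev's inequality gives $\gamma_n(\R^n\setminus\Lambda^{-1}E)\leq C\Lambda^8/n$.

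For an individual gauge, Theorem \ref{formula} identifies $R_N(t)$, up to a factor $CD(N)$, as the $L^{t^2}$ norm of $N^*(G)$, where
\[
N^*(x)=\sup_{\|A\|\leq1}\E N(x+AG)
\]
and $A$ ranges over $n\times n$ matrices of operator norm at most $1$.

\bigskip

\noindent\underline{Relationship to earlier work}

\bigskip

The estimates of \cite{Fr} concern power weights, and are shown there to be sharp at the median and in the far tail. Talagrand \cite{Tal} constructed large balanced sets $F$ for which a prescribed multiple of $F+F$ has no large convex subset. His examples and those of Johnston \cite{Joh} constrain the empirical distribution of the coordinates, as our symmetric examples do. Thus it was known that (\ref{approx}) can fail. What is new here is the sharp rate under (\ref{chord}), together with the formula for $R_N$.

Hua, Song and Tudose \cite{HST}, building on \cite{Song}, solved Talagrand's convexity problem using three summands; see \cite{Erc,Maz} for refinements. Their theorem gives large convex subsets of quasi-norm balls after a dilation that depends on the quasi-norm constant. For gauges with $D\leq2$ that constant may be infinite.

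Our Lemma \ref{separation} adapts their ideas. The log-concave partition of unity comes from \cite[Proposition 3.3]{HST}, and the use of Caffarelli's theorem with It\^o's formula comes from \cite{Song}. Related separation arguments are in \cite{DGLN,Erc,Maz}, and a related martingale construction is in \cite{Erc}. The symmetric cases use an inequality of Han and Niles-Weed \cite{HNW}. Controlling non-convex sets through their intersections with lines is familiar from Remez-type inequalities \cite{Frad,NSV}.

\bigskip

\noindent\underline{The method}

\bigskip

By (\ref{chord}), if $N(G+sx)$ is usually small for $0<s\leq s_0$, then $s_0N(x)$ is small. So we ask how large $s$ can be before $G+sx$ can be told apart from a multiple of a standard Gaussian vector. In general the difference first appears in the second moments. Under the two symmetry assumptions it first appears in the third and fourth moments. This is the source of the three values of $k$.

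\section{Notation and recurring estimates}

We write $C,c$ for positive universal constants whose values may change, and $C_d$ for a constant depending only on $d$. The $\ell_r^n$ norm is $|\cdot|_r$, the Euclidean norm is $|\cdot|$, and $\|\xi\|_p=(\E|\xi|^p)^{1/p}$. The vectors $G,G',G''$ are standard Gaussian, independent of each other and of all other random objects, and $g$ is a standard normal variable. Throughout, $t\geq4$.

Suppose that $D=D(N)<\infty$. Then $\{N=0\}$ is a null set, so $Q_N(t)>0$. We use (\ref{chord}) in two forms. First, for all $x,y$,
\begin{equation}
N(x)\leq4D\int_0^1N(y+sx)\,ds,\label{mean}
\end{equation}
since the integral is at least $\int_0^\infty(1-2D\lambda/N(x))_+\,d\lambda$ when $N(x)>0$. Second, for any random vector $X$ and $s_0,\lambda>0$,
\begin{equation}
\PP\{N(X)>4D\lambda/s_0\}\leq2\sup_{0<s\leq s_0}\PP\{N(G+sX)>\lambda\}.\label{tail}
\end{equation}
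Indeed, on the event on the left, $N(G+sX)>\lambda$ for at least half of the $s\in(0,s_0]$.

For probability measures $\mu\ll\nu$ let $\chi(\mu,\nu)=\int(d\mu/d\nu)^2d\nu$. This quantity is jointly convex and is multiplicative over products. By Cauchy--Schwarz,
\begin{equation}
\int f\,d\mu\leq\Big(\chi(\mu,\nu)\int f^2d\nu\Big)^{1/2}.\label{CS}
\end{equation}
For normal laws, $\chi(\mathcal N(z,vI),\mathcal N(0,vI))=e^{|z|^2/v}$. If $0\leq m<1$ and $f_a$ is the density of $\mathcal N(a,1-m)$ with respect to $\gamma_1$, completing the square gives
\begin{equation}
\Psi(a,b):=\int f_af_b\,d\gamma_1=\frac1{\sqrt{1-m^2}}\exp\Big(\frac{2ab-m(a^2+b^2)}{2(1-m^2)}\Big).\label{kernel}
\end{equation}
Taking $a=b=0$ and diagonalizing, we obtain for symmetric matrices $0\leq H\leq\delta I$ with $\delta\leq1/2$,
\begin{equation}
\chi\big(\mathcal N(0,v(I-H)),\mathcal N(0,vI)\big)=\det(I-H^2)^{-1/2}\leq e^{n\delta^2}.\label{cov}
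\end{equation}

\section{Lemmas}

\begin{lemma}\label{examples}
We have $D(N)\leq2$ for every polynomial gauge and for every gauge $N(x)=|Tx|_{\omega,q}$ with $T$ linear.
\end{lemma}

\begin{proof}
P\'olya's theorem (see \cite{AZ}) says that $\len\{s\in\R:|f(s)|\leq\lambda^d\}\leq4\lambda$ for every monic polynomial $f$ of degree $d$. Fix $y$ with $N(y)>0$. For a polynomial gauge, take a linear functional $\varphi$ of norm one with $\varphi(P(y))=N(y)^d$, and apply the theorem to $f(s)=\varphi(P(x+sy))/N(y)^d$.

For a Lorentz gauge, relabel the coordinates so that $|(Ty)_i|$ is non-increasing. Put $\alpha_i=\omega_i|(Ty)_i|^q/N(y)^q$, so that $\sum\alpha_i=1$. For $\alpha_i>0$ put $\ell_i(x)=(Tx)_i/(Ty)_i$. The rearrangement and arithmetic-geometric mean inequalities give
\begin{equation}
N(x)\geq N(y)\Big(\sum\alpha_i|\ell_i(x)|^q\Big)^{1/q}\geq N(y)\prod|\ell_i(x)|^{\alpha_i}.\label{support}
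\end{equation}
Hence $N(x+sy)\geq N(y)\prod|s+\ell_i(x)|^{\alpha_i}$. P\'olya's bound applies to this product when the $\alpha_i$ are rational, and in general by approximation and Fatou's lemma.
\end{proof}

\begin{lemma}\label{moments}
If $D(N)\leq2$, then $\|N(G)\|_{2p}\leq C\|N(G)\|_p$ for $p\geq1$, and
\[
c\|N(G)\|_{t^2}\leq Q_N(t)\leq e\|N(G)\|_{t^2}.
\]
\end{lemma}

\begin{proof}
We use a variant of Fernique's rotation argument. Let $N(x)>0$. The set of $s\in[1/2,1]$ with $N(y+sx)\leq N(x)/32$ has length at most $1/8$. So does the set with $N(x/s-y)\leq N(x)/32$, because $u\mapsto1/u$ is $1$-Lipschitz on $[1,2]$. Therefore
\[
\int_{1/2}^1N(y+sx)^pN(x-sy)^p\,ds\geq\tfrac14\,2^{-11p}N(x)^{2p}.
\]
The vectors $G'+sG$ and $G-sG'$ are independent with covariance $(1+s^2)I$. Taking expectations gives $\E N(G)^{2p}\leq2^{12p+1}(\E N(G)^p)^2$, which is the first claim.

The Paley--Zygmund inequality now gives
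\[
\PP\{N(G)>\tfrac12\|N(G)\|_p\}\geq2^{-12p-3}>e^{-16p}.
\]
Take $p=t^2/16$ and use the first claim four times to get the lower bound on $Q_N(t)$. The upper bound is Markov's inequality.
\end{proof}

Let $|\cdot|_K$ denote the Minkowski functional of a convex set $K$, which need not be symmetric.

\begin{lemma}\label{convex}
Let $0<\varepsilon\leq4e^{-t^2/4}$.

(a) If $K$ is convex and $\gamma_n(\R^n\setminus K)\leq\varepsilon$, then $\|\,|G|_K\|_{t^2}\leq C$ and $\gamma_n(\R^n\setminus CK)\leq e^{-t^2}$.

(b) Any sequence $(K_j)$ of such sets has a subsequence along which $|\cdot|_{K_j}$ converges pointwise to a continuous sublinear function $h\geq0$ with $\gamma_n\{h>1\}\leq\varepsilon$.
\end{lemma}

\begin{proof}
Note that $\varepsilon<1/10$. If $x\notin K$, a separating hyperplane shows that $\PP\{g>|x|\}\leq\varepsilon$, so $|x|\geq ct$. Thus $|\cdot|_K$ is $(C/t)$-Lipschitz, and its median is at most $1$. Gaussian concentration and Markov's inequality give (a). The Arzel\`a--Ascoli theorem and Fatou's lemma give (b).
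\end{proof}

A \emph{test triple} $(X,Y,V)$ consists of a finitely valued random vector $X$, a standard Gaussian vector $Y$, and a random symmetric matrix $0\leq V\leq I$, such that for every $v\geq1$,
\begin{equation}
\text{given }X,\quad Y+(vI-V)^{1/2}G\ \text{ has law }\ \mathcal N(X,vI).\label{triple}
\end{equation}
No independence among $X$, $Y$ and $V$ is assumed.

\begin{lemma}\label{separation}
Let $N$ be a gauge and $\lambda>0$. If $\PP\{N(X)>\lambda\}\leq2e^{-t^2/4}$ for every test triple, then $R_N(t)\leq C\lambda$.
\end{lemma}

\begin{proof}
Let $(x_i)_{i\geq1}$ be dense in $\{N>\lambda\}$, and fix $j$. For $u_1,\dots,u_j\in\R^n$ put
\[
Z(y)=1+\sum_{i=1}^je^{\langle u_i,y-x_i\rangle},\qquad J(u_1,\dots,u_j)=\E\ln Z(G).
\]
The function $J$ is continuously differentiable and satisfies $J\geq|u_i|\,\E(g-|x_i|)_+$ for each $i$. So it has a minimizer, which we fix. Set
\[
w_0(y)=\frac1{Z(y)},\qquad w_i(y)=\frac{e^{\langle u_i,y-x_i\rangle}}{Z(y)}\quad(1\leq i\leq j).
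\]
These functions sum to $1$, and they are log-concave because $\ln Z$ is convex. Let $p_i=\int w_i\,d\gamma_n$ and $d\nu_i=p_i^{-1}w_i\,d\gamma_n$. For $i\geq1$, the equation $\nabla_{u_i}J=0$ says that $\nu_i$ has barycentre $x_i$. Let $x_0$ be the barycentre of $\nu_0$.

The convex set $K_j=\{Z<2\}$ contains none of $x_1,\dots,x_j$. Outside it, $1-w_0\geq1/2$. Hence
\begin{equation}
\gamma_n(\R^n\setminus K_j)\leq2(p_1+\dots+p_j).\label{mass}
\end{equation}

Caffarelli's theorem \cite{Caf} states that a probability measure with a log-concave density relative to $\gamma_n$ is the image of $\gamma_n$ under a $1$-Lipschitz map. Let $T_i$ be such a map for $\nu_i$. Take a random index $\iota$ with law $(p_i)_0^j$ and an independent Brownian motion $W$ in $\R^n$. Put $X=x_\iota$ and $Y=T_\iota(W_1)$. Then $Y$ has law $\sum p_i\nu_i=\gamma_n$. By It\^o's formula,
\[
Y=X+\int_0^1H_r\,dW_r,
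\]
where, on $\{\iota=i\}$, $H_r$ is the derivative at $W_r$ of the $1$-Lipschitz map $x\mapsto\E T_i(x+\sqrt{1-r}\,G)$. So $V=\int_0^1H_rH_r^T\,dr$ satisfies $0\leq V\leq I$. Since the integrand is bounded, the exponential martingale gives
\[
\E\big[\exp\big(\langle\theta,Y-X\rangle-\tfrac12\langle V\theta,\theta\rangle\big)\,\big|\,\iota\big]=1\qquad(\theta\in\R^n).
\]
Thus the Laplace transform of $Y+(vI-V)^{1/2}G$ given $\iota$ is $\exp(\langle\theta,X\rangle+v|\theta|^2/2)$. This proves (\ref{triple}), so $(X,Y,V)$ is a test triple.

We have $N(X)>\lambda$ whenever $\iota\geq1$. The hypothesis and (\ref{mass}) therefore give $\gamma_n(\R^n\setminus K_j)\leq4e^{-t^2/4}$. Let $h$ be a limit as in Lemma \ref{convex}(b). Then $h(x_i)\geq1$ for all $i\geq1$, so $h\geq1$ on $\{N>\lambda\}$. By homogeneity $N\leq\lambda h$. Apply Lemma \ref{convex}(a) to $\{h\leq1\}$.
\end{proof}

The next lemma is a case of the inequalities of Han and Niles-Weed \cite{HNW}. For completeness we include a proof by their method of permanents.

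\begin{lemma}\label{perm}
Let $\mu_1,\dots,\mu_n$ be probability measures on $\R$ with $\chi(\mu_i,\mu_j)\leq3/2$ for all $i,j$, and let $\mu$ be their average. For every permutation invariant Borel set $B\subseteq\R^n$,
\[
(\mu_1\otimes\dots\otimes\mu_n)(B)\leq\big(2\mu^{\otimes n}(B)\big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\psi_i=d\mu_i/d\mu-1$ and $M_{ij}=\int\psi_i\psi_j\,d\mu$. Then $\sum\psi_i=0$, and $M_{ii}\leq1/2$ by convexity. Let $\nu$ be the average of $\mu_1\otimes\dots\otimes\mu_n$ over all permutations. Expanding the square gives $\chi(\nu,\mu^{\otimes n})=\operatorname{per}(1+M_{ij})/n!$.

Take a circular complex Gaussian vector $\zeta$ with covariance $M$, so that $\sum\zeta_i=0$, and an independent standard complex Gaussian $z$. Wick's formula and the arithmetic-geometric mean inequality give
\[
\operatorname{per}(1+M_{ij})=\E\prod_i|z+\zeta_i|^2\leq\E\big(|z|^2+|\zeta|^2/n\big)^n\leq n!\,\E e^{|\zeta|^2/n}.
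\]
The last step uses $\int_0^\infty(u+w)^ne^{-u}du\leq n!\,e^w$ for $w\geq0$. Finally,
\[
\E e^{|\zeta|^2/n}=\det(I-M/n)^{-1}\leq(1-\operatorname{tr}M/n)^{-1}\leq2.
\]
Now apply (\ref{CS}) to $\nu(B)$.
\end{proof}

\begin{lemma}\label{shift}
Let $N$ be a permutation invariant gauge. Let $k=3$, or let $k=4$ and suppose that $N$ is also invariant under sign changes of the coordinates. For $\lambda>0$ and $y,z\in\R^n$ with $\sum y_i=0$,
\[
\PP\{N(G+y+z)>2\lambda\}\leq2\exp\big(C|y|_{2k}^{2k}+C|z|^2\big)\,\PP\{N(G)>\lambda\}^{1/8}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $\{\sum x_i=0\}$, and let $y_i'=y_i1_{\{|y_i|\leq1/8\}}$. Then $y=\Pi y'+\Pi(y-y')$, and
\[
|\Pi y'|_\infty\leq\tfrac14,\qquad|\Pi y'|_{2k}\leq2|y|_{2k},\qquad|\Pi(y-y')|^2\leq8^{2k-2}|y|_{2k}^{2k}.
\]
After moving $\Pi(y-y')$ into $z$, we may assume that $|y|_\infty\leq1/4$.

Put $\sigma=(1+|y|^2/n)^{1/2}\leq2$, $a=y/\sigma$ and $m=|a|^2/n\leq1/16$. Then
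\[
(G+y)/\sigma=a+\sqrt{1-m}\,G.
\]
For $k=3$ let $\mu_i=\mathcal N(a_i,1-m)$. For $k=4$ let $\mu_i$ be the average of the two laws $\mathcal N(\pm a_i,1-m)$. In both cases $\chi(\mu_i,\mu_j)\leq e^{4/15}<3/2$. With $B=\{N>\lambda\}$, the invariance of $N$ gives
\begin{equation}
\PP\{N(G+y)>2\lambda\}\leq(\mu_1\otimes\dots\otimes\mu_n)(B).\label{product}
\end{equation}

Let $\xi$ be a uniformly chosen coordinate of $a$, multiplied by a random sign if $k=4$, and let $\xi'$ be an independent copy. Then $\E\xi=0$ and $\E\xi^2=m$. The average $\mu$ of the $\mu_i$ satisfies $\chi(\mu,\gamma_1)=\E\Psi(\xi,\xi')$. Write $u=\xi^2+\xi'^2+m\leq3/16$. By Taylor expansion of (\ref{kernel}), the parts of $\Psi(\xi,\xi')$ that are even and odd in $\xi$ are
\[
1+\tfrac12(\xi^2-m)(\xi'^2-m)+O(u^4)\qquad\text{and}\qquad\xi\xi'+O(u^3),
\]
with universal implied constants. The two displayed products have mean zero. When $k=4$, the whole odd part has mean zero. Hence
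\[
\chi(\mu,\gamma_1)\leq1+C\,\E u^k\leq1+C|y|_{2k}^{2k}/n,
\]
and so $\chi(\mu^{\otimes n},\gamma_n)\leq\exp(C|y|_{2k}^{2k})$. By Lemma \ref{perm} and (\ref{CS}), the right side of (\ref{product}) is at most $\sqrt2\exp(C|y|_{2k}^{2k})\gamma_n(B)^{1/4}$. One more use of (\ref{CS}) gives
\[
\PP\{N(G+y+z)>2\lambda\}\leq e^{|z|^2/2}\,\PP\{N(G+y)>2\lambda\}^{1/2},
\]
which completes the proof.
\end{proof}

\section{Statement and proof of the main estimates}

\begin{theorem}\label{formula}
For every gauge $N$ with $D=D(N)<\infty$ and every $t\geq4$,
\[
c\|N^*(G)\|_{t^2}\leq R_N(t)\leq CD\|N^*(G)\|_{t^2}.
\]
\end{theorem}

\begin{proof}
Suppose that $K$ is convex, $\gamma_n(\R^n\setminus K)\leq e^{-t^2}$, and $N\leq R$ on $K$. Then $N\leq R|\cdot|_K$. If $\|A\|\leq1$, the vector $AG+(I-AA^T)^{1/2}G'$ is standard Gaussian, so Jensen's inequality gives $\E|AG|_K\leq\E|G|_K$. Thus $N^*(x)\leq R(|x|_K+\E|G|_K)$. Lemma \ref{convex}(a) yields the lower bound.

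For the upper bound, take a test triple and $0<s\leq1$. Set
\[
Y_s=sY+\sqrt{1-s^2}\,G',\qquad A_s=s(I-V)^{1/2}.
\]
Then $Y_s$ is standard Gaussian and $\|A_s\|\leq1$. Use (\ref{triple}) with $v=s^{-2}$, and note that $I-s^2V=(1-s^2)I+A_s^2$. It follows that the three vectors
\begin{equation}
G+sX,\qquad sY+(I-s^2V)^{1/2}G,\qquad Y_s+A_sG\label{three}
\end{equation}
have the same law given $X$. Since $G$ is independent of $(X,Y_s,A_s)$, inequality (\ref{mean}) gives
\[
N(X)\leq4D\int_0^1\E[N(G+sX)\mid X]\,ds\leq4D\int_0^1\E[N^*(Y_s)\mid X]\,ds.
\]
Therefore $\|N(X)\|_{t^2}\leq4D\|N^*(G)\|_{t^2}$. Apply Markov's inequality and Lemma \ref{separation}.
\end{proof}

\begin{theorem}\label{loss}
Let $N$ be a gauge on $\R^n$ with $D=D(N)<\infty$. Let $t\geq4$ and $L=1+\sqrt n/t$.

\textbf{Case I:} With no further assumption, $R_N(t)\leq CDL^{1/2}Q_N(t)$.

\textbf{Case II:} If $N$ is invariant under coordinate permutations, then $R_N(t)\leq CDL^{1/3}Q_N(t)$.

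\textbf{Case III:} If $N$ is invariant under coordinate permutations and sign changes, then $R_N(t)\leq CDL^{1/4}Q_N(t)$.

\textbf{Case IV:} If $N$ is a polynomial gauge of degree $d$, then $R_N(t)\leq C_dL^{\lfloor d/2\rfloor/d}Q_N(t)$.
\end{theorem}

\begin{proof}
Write $Q=Q_N(t)$.

\textbf{Case I.} Take a test triple and $0<s\leq s_0=\frac12L^{-1/2}$, so that $ns^4\leq t^2/16$. Apply (\ref{CS}) and (\ref{cov}) to the middle vector in (\ref{three}), conditionally on $(Y,V)$, and then use Jensen's inequality. This gives
\[
\PP\{N(G+sX)>2Q\}\leq e^{t^2/32}\,\PP\{N(sY+G)>2Q\}^{1/2}.
\]
Since $sY+G$ has the law of $\sqrt{1+s^2}\,G$, the right side is at most $e^{t^2/32-t^2/2}\leq e^{-t^2/4}$. By (\ref{tail}), $\PP\{N(X)>8DQ/s_0\}\leq2e^{-t^2/4}$. Lemma \ref{separation} finishes this case.

\medskip

\textbf{Cases II and III.} Let $k=3$ or $k=4$ respectively. Here the convex set is explicit:
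\[
K=\Big\{y+z:\ \sum y_i=0,\quad|y|_{2k}\leq C_1n^{1/(2k)},\quad|z|\leq3t\Big\}.
\]
Let $\Pi$ be as in the proof of Lemma \ref{shift}. For a suitable universal $C_1$, with probability at least $1/2$ we have both $|\Pi G|_{2k}\leq C_1n^{1/(2k)}$ and $|G-\Pi G|\leq2$. So $K$ contains the $2t$-neighbourhood of a set of measure at least $1/2$. Gaussian concentration gives $\gamma_n(\R^n\setminus K)\leq e^{-t^2}$.

Let $s_0=cL^{-1/k}$. If $c$ is small enough, then for $x=y+z\in K$ and $0<s\leq s_0$, Lemma \ref{shift} applied to $sy$ and $sz$ gives
\[
\PP\{N(G+sx)>2Q\}\leq2e^{t^2/32-t^2/8}\leq2e^{-3/2}<\tfrac12.
\]
Inequality (\ref{tail}) with the constant vector $X=x$ shows that $N(x)\leq8DQ/s_0$, as required.

\medskip

\textbf{Case IV.} Let $N=|P|_\sharp^{1/d}$, $j=\lfloor d/2\rfloor$ and $p=t^2$. We compute $L^p$ norms of vectors in $\R^l$ using $|\cdot|_\sharp$. For any symmetric matrix $\Sigma$ put
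\[
P_\Sigma=\sum_{i=0}^j\frac1{2^ii!}\Big(\sum_{a,b}\Sigma_{ab}\,\partial_a\partial_b\Big)^iP.
\]
If $\Sigma\geq0$, then $P_\Sigma(x)=\E P(x+\Sigma^{1/2}G)$.

Take a test triple and let $F(v,u)=P_{vI-uV}(Y)$. This is a polynomial of degree at most $j$ in $(v,u)$, with coefficients in $L^p$. By (\ref{triple}), $\E[F(v,1)\mid X]=P_{vI}(X)$ for $v\geq1$. Both sides are polynomials in $v$, so they agree at $v=0$:
\begin{equation}
P(X)=\E[F(0,1)\mid X].\label{continue}
\end{equation}

Let $u_0=1/(2L)$, so that $nu_0^2\leq p/4$. For $1\leq v\leq2$ and $0\leq u\leq u_0$, Jensen's inequality, (\ref{CS}) and (\ref{cov}) give
\[
\|F(v,u)\|_p\leq\|P(Y+(vI-uV)^{1/2}G)\|_p\leq e^{1/8}\|P(Y+\sqrt v\,G)\|_{2p}.
\]
The last norm is at most $3^{d/2}\|N(G)\|_{2pd}^d\leq C_dQ^d$, by Lemmas \ref{examples} and \ref{moments}. Apply Lagrange interpolation at $j+1$ equally spaced values of $v$ in $[1,2]$ and $j+1$ equally spaced values of $u$ in $[0,u_0]$. We obtain $\|F(0,1)\|_p\leq C_du_0^{-j}Q^d$. By (\ref{continue}), $\|P(X)\|_p\leq C_dL^jQ^d$. Markov's inequality and Lemma \ref{separation} complete the proof.
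\end{proof}

\section{Sharpness and special cases}

\begin{theorem}\label{sharp}
Let $n\geq3$, $t\geq4$ and $L=1+\sqrt n/t$.

(a) Let $k=2,3,4$ correspond to Cases I, II, III of Theorem \ref{loss}. If $k=3$ or $4$, assume that $t\leq4n^{1/(2k-2)}$. For every $D\in[2,\infty)$ there is a gauge $N$ with the symmetries of that case such that $D(N)\leq D$ and
\[
R_N(t)\geq cDL^{1/k}Q_N(t).
\]
For $k=2$ it can be taken invariant under sign changes of the coordinates.

(b) For every $d\geq1$ there is a polynomial gauge of degree $d$ with $R_N(t)\geq cL^{\lfloor d/2\rfloor/d}Q_N(t)$.
\end{theorem}

\begin{proof}
\textbf{Three polynomials.} Let $m=\lfloor n/2\rfloor$ and
\[
P_2(x)=\sum_{i=1}^m(x_i^2-x_{m+i}^2),\qquad P_3(x)=\sum_{i=1}^nx_i^3,\qquad P_4(x)=\sum_{i=1}^nx_i^4-\frac3n|x|^4.
\]
The gauge $N_k=|P_k|^{1/k}$ has the required symmetries, and $D(N_k)\leq2$.

We have $|\E P_k(G)|\leq6$ and $|\nabla P_k(x)|\leq16|x|_{2k-2}^{k-1}$. The Maurey--Pisier inequality \cite{Pis} states that $\|f(G)-\E f(G)\|_p\leq C\sqrt p\,\|\,|\nabla f(G)|\,\|_p$ for polynomials $f$ and $p\geq1$. Combining it with Gaussian concentration for the $1$-Lipschitz function $|\cdot|_{2k-2}$ gives
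\begin{equation}
\|P_k(G)\|_{t^2}\leq C(t\sqrt n+t^k).\label{small}
\end{equation}

Next we choose a contraction $A(x)$ and consider $U=G+A(G)G'$. For $k=2$, let $A(x)$ project onto the first $m$ coordinates. For $k=3,4$, let it project onto the coordinates where $x_i>0$. In the second case the $U_i$ are i.i.d., with
\[
\E U_i^2=\frac32,\qquad\E U_i^3=\frac3{\sqrt{2\pi}},\qquad\E U_i^4=\frac{15}2.
\]
By the law of large numbers, $P_k(U)/n$ tends in probability to $1/2$, $3/\sqrt{2\pi}$ and $3/4$ for $k=2,3,4$ respectively. So there is a universal $n_0$ such that
\begin{equation}
\PP\{P_k(U)\geq n/4\}\geq1/2\qquad(n\geq n_0).\label{large}
\end{equation}
For these $n$, Theorem \ref{formula} gives
\[
R_{N_k}(t)\geq c\,\E N_k^*(G)\geq c\,\E N_k(U)\geq cn^{1/k}.
\]
If also $t\leq4n^{1/(2k-2)}$, comparison with (\ref{small}) yields
\begin{equation}
R_{N_k}(t)\geq cL^{1/k}M,\qquad\text{where }M=\|N_k(G)\|_{t^2}.\label{base}
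\end{equation}
If $n<n_0$, or if $k=2$ and $t>4\sqrt n$, then $L\leq C$. In those cases (\ref{base}) follows from $R_{N_k}\geq Q_{N_k}$ and Lemma \ref{moments}.

\medskip

\textbf{The factor $D$.} Let $\Gamma$ be the finite group generated by $-I$ and the required symmetries. Choose increasing finite $\Gamma$-invariant sets $S_j\subset S^{n-1}$ with dense union. Choose continuous $\Gamma$-invariant functions $\varphi_j:S^{n-1}\to[1,D/2]$ that equal $D/2$ on $S_j$, and equal $1$ outside a set of normalized spherical measure at most $e^{-2t^2}$. Define
\[
\widetilde N_j(x)=\varphi_j(x/|x|)N_k(x),\qquad\widetilde N_j(0)=0.
\]
Since $N_k\leq\widetilde N_j\leq(D/2)N_k$, we have $D(\widetilde N_j)\leq D$. Also $\PP\{\widetilde N_j(G)>e^2M\}\leq2e^{-2t^2}$, so $Q_{\widetilde N_j}(t)\leq e^2M$.

Suppose that $R_{\widetilde N_j}(t)<R$ for all $j$. Then $\widetilde N_j\leq R|\cdot|_{K_j}$ for convex sets $K_j$ with $\gamma_n(\R^n\setminus K_j)\leq e^{-t^2}$. A limit $h$ from Lemma \ref{convex}(b) satisfies $(D/2)N_k\leq Rh$ on $\bigcup S_j$, and hence everywhere. The convex set $\{h\leq1\}$ then shows that $(D/2)R_{N_k}(t)\leq R$. Therefore
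\[
\sup_jR_{\widetilde N_j}(t)\geq(D/2)R_{N_k}(t).
\]
Together with (\ref{base}), this proves (a) for a suitable $\widetilde N_j$.

\medskip

\textbf{Degree $d$.} Since $R_N\geq Q_N$, we may assume that $n>n_0$ and $t\leq\sqrt n$. Put $j=\lfloor d/2\rfloor$ and
\[
N(x)=\big|x_n^{d-2j}P_2(x_1,\dots,x_{n-1})^j\big|^{1/d},\qquad b=\big\|\,|g|^{(d-2j)/d}\big\|_{t^2}.
\]
Independence, (\ref{small}) and Markov's inequality give $Q_N(t)\leq Cb(t\sqrt n)^{j/d}$. In the definition of $N^*$, use the projection chosen above for $P_2$ in dimension $n-1$. It adds nothing to $x_n$. So independence, (\ref{large}) and Theorem \ref{formula} give $R_N(t)\geq cb\,n^{j/d}$. Dividing proves (b).
\end{proof}

The examples in (a) can be given bounded sub-level sets by replacing $N_k$ with $\max\{N_k,\varepsilon|\cdot|\}$. A maximum of two gauges with $D\leq2$ again has $D\leq2$, and (\ref{base}) persists when $\varepsilon$ is small.

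We end with two situations in which the power of $n$ disappears. The first includes the functionals studied in \cite{Fr}.

\begin{remark}\label{lorentz}
For every gauge $N(x)=|Tx|_{\omega,q}$ with $T$ linear, and every $t\geq4$, we have $R_N(t)\leq CQ_N(t)$. The constant does not depend on $n$, $\omega$, $q$ or $T$.
\end{remark}

\begin{proof}[Explanation for Remark \ref{lorentz}]
We have $\E\ln|1+bg|\geq-C$ for all $b\in\R$, because for $b\neq0$ the density of $1+bg$ is at most $C$ on $[-1/2,1/2]$. By (\ref{support}) and Jensen's inequality, $N(y)\leq C\,\E N(y+BG')$ for every $y$ and every matrix $B$. Taking $y=x+AG$ and $B=(I-AA^T)^{1/2}$ gives $N^*(x)\leq C\,\E N(x+G)$. Hence $\|N^*(G)\|_{t^2}\leq C\|N(G)\|_{t^2}$. Now use Theorem \ref{formula} and Lemmas \ref{examples} and \ref{moments}.
\end{proof}

The second shows that the obstruction to two summands found in \cite{Tal} cannot occur inside a body with bounded chord constant.

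\begin{remark}\label{two}
Let $N$ be a gauge with $D=D(N)<\infty$, let $t\geq4$, and let $F$ be a Borel set with $\gamma_n(\R^n\setminus F)\leq e^{-t^2}$. If $N\leq1$ on $F+F$, then $R_N(t)\leq CD$.
\end{remark}

\begin{proof}[Explanation for Remark \ref{two}]
In the notation of (\ref{three}), both vectors
\[
G_\pm=2^{-1/2}\big(Y_s+A_sG\pm(I-A_s^2)^{1/2}G''\big)
\]
are standard Gaussian, and $Y_s+A_sG=(G_++G_-)/\sqrt2$. Thus $\PP\{N(G+sX)>1\}\leq2e^{-t^2}$ for $0<s\leq1$. By (\ref{tail}), $\PP\{N(X)>4D\}\leq4e^{-t^2}\leq2e^{-t^2/4}$, and Lemma \ref{separation} applies.
\end{proof}

\end{document}
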